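\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\bigOh}{\mathcal{O}}
\newcommand{\fr}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the feasibility theorem\\
for work-limited job parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sporadic tasks with implicit deadlines, integer periods and
work-limited job parallelism, on identical processors where preemption and
migration cost nothing. Collette, Cucu and Goossens gave an exact feasibility
condition for these systems, together with an optimal ``canonical'' schedule
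that can be built in linear time for a fixed number of processors. We give a
short, self-contained proof of their theorem. The condition is necessary
because it is the time average of a linear inequality that holds at every
instant. It is sufficient because the canonical schedule, which we define by a
single formula, is an equality case of the same estimate. We also show that
$\bigOh(n+m)$ arithmetic operations suffice for $n$ tasks and $m$ processors.
\end{abstract}

\section{Introduction}

A real-time system is usually described as a finite set of recurring tasks,
each of which releases jobs that have to be completed on time. The first
question about such a system is whether its deadlines can be met at all. On one
preemptive processor, when each deadline equals the period of its task, Liu and
Layland~\cite{Liu} showed that the answer depends on one number: the
utilizations must add up to at most~$1$.

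Collette, Cucu and Goossens~\cite{CCG} extended this criterion to
multiprocessors on which a job may occupy several processors at once, with
diminishing returns. Their theorem is the subject of this paper.

\subsection{Model}

There are $m$ identical processors. A job of task $\tau_i$ that holds $j$ of
them progresses at speed $\gamma_{i,j}$, where $\gamma_{i,0}\equals 0$. The
processors held by a job, and their number, may change at any time at no cost.
We write $d_{i,j}\equals\gamma_{i,j+1}-\gamma_{i,j}$ for the gain brought by one
more processor. Our only assumption on the speeds is that, for every task,
\begin{equation}\label{eq:gains}
d_{i,0}\ge d_{i,1}\ge\cdots\ge d_{i,m-1}>0 .
\end{equation}

Every \emph{work-limited} system in the sense of~\cite{CCG} (we follow the
extended version) satisfies~\eqref{eq:gains}. Indeed, that model asks for
positive and strictly increasing speeds, for $d_{i,1}\ge\cdots\ge d_{i,m-1}$,
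and for $\gamma_{i,j'}/\gamma_{i,j}<j'/j$ whenever $1\le j<j'\le m$. For
$m\ge2$, the case $(j,j')=(1,2)$ of the last requirement gives the remaining
inequality $d_{i,0}>d_{i,1}$.

\subsection{Related research}

In~\cite{CCG}, necessity is derived from two exchange arguments, which compare
schedules with different degrees of parallelism. Sufficiency is derived from a
greedy algorithm that fills the processors one after another, in the manner of
McNaughton's wrap-around rule~\cite{McN}. Fisher et al.~\cite{FGHP} extend the
condition to processors of adjustable frequency, quoting the theorem
of~\cite{CCG}. We know of no other published proof of the theorem as stated.

The closest arguments concern the makespan of a finite set of \emph{malleable}
jobs with concave speeds. B\l{}a\.zewicz et al.~\cite{B04,B06} pass to a relaxed
problem in which processors are continuously divisible, apply results of
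W\k{e}glarz~\cite{Weg} to it, and convert its optimal solution into a true
schedule by a rectangle packing algorithm. Sanders and Speck~\cite{SS} give a
faster algorithm for this problem, and Barketau et al.~\cite{BKWM} treat an
arbitrary number of jobs. In the relaxed problem, constant allocations are best
by Jensen's inequality; see~\cite[Proposition~2]{BESPH} for a recent use of
this argument in real-time scheduling. These ideas provide a second route to the
theorem, and it is the simplest earlier one that we know.

Finally, one can round real numbers by laying them end to end as intervals and
counting the points of a shifted unit grid in each interval. This is Madow's
systematic sampling~\cite{Madow}, which Grimmett~\cite{Grimmett} used for the
apportionment of seats (see also~\cite{GPP}).

\subsection{This research}

We reprove the main theorem of~\cite{CCG} in full: the exact feasibility
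condition, the optimality of the canonical schedule, and the linear running
time. As in~\cite{CCG}, the tasks are sporadic, with implicit deadlines and
integer periods. The speeds need only satisfy~\eqref{eq:gains}.

The idea is to read the term that a task contributes to the condition as an
\emph{affine} function of its utilization, and to evaluate this function at the
speed of the task instead. The value never exceeds the number of processors the
task holds, and in the canonical schedule it equals that number. Averaging over
time then gives both directions of the theorem. No schedule is transformed, no
relaxed problem is introduced, and no packing algorithm has to be verified.

The two ingredients are classical. Our inequality is the supporting-line
property that underlies Jensen's inequality. Our formula for the schedule is
McNaughton's rule written as systematic sampling, with time as the shift. The
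condition and the schedule themselves are due to~\cite{CCG}. What we contribute
is the short derivation, which relies on none of the results cited above.

\subsection{Organization}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:feas} contains the
whole proof. Section~\ref{sec:red} applies the same argument to a schedule with
dedicated processors, and Section~\ref{sec:disc} compares the proof with the
earlier ones.

\section{Definitions and assumptions}\label{sec:def}

A task system $\tau$ consists of $n\ge1$ independent tasks
$\tau_i=(C_i,T_i,\Gamma_i)$, where $C_i$ and $T_i$ are positive integers and
$\Gamma_i=(\gamma_{i,1},\ldots,\gamma_{i,m})$ satisfies~\eqref{eq:gains}. The
jobs of $\tau_i$ arrive at arbitrary real times $a\ge0$, at least $T_i$ apart. A
job that arrives at $a$ needs at most $C_i$ units of work, to be done in its
\emph{window} $[a,a+T_i)$. Thus the windows of one task are disjoint. The
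\emph{utilization} of $\tau_i$ is $u_i\equals C_i/T_i$.

The system is \emph{feasible} if, for every such pattern of jobs, some schedule
completes each job within its window. The schedule is allowed to depend on the
whole pattern.

\subsection{Required number of processors}

For each task we define an integer $k_i$, an increasing affine function $h_i$
and a real number $\lambda_i$:
\[
k_i\equals\max\{k\mid 0\le k<m,\ \gamma_{i,k}<u_i\},\qquad
h_i(v)\equals k_i+\frac{v-\gamma_{i,k_i}}{d_{i,k_i}},\qquad
\lambda_i\equals h_i(u_i).
\]
Since $u_i>\gamma_{i,k_i}$, we have $\lambda_i>k_i\ge0$. Moreover,
\begin{equation}\label{eq:range}
\lambda_i\le m\quad\text{implies}\quad k_i<\lambda_i\le k_i+1 ,
\end{equation}
because either $k_i+1=m$, or $u_i\le\gamma_{i,k_i+1}$ by the maximality
of~$k_i$.

When $u_i\le\gamma_{i,m}$, the numbers $k_i$ and $\lambda_i$ are those
of~\cite{CCG}. When $u_i>\gamma_{i,m}$, the task is too heavy even for the whole
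platform. The restriction $k<m$ then gives $\lambda_i>m$, so this case needs no
separate treatment.

\subsection{Canonical schedule}

\begin{definition}[schedule]
A \emph{schedule} on the processors $p_1,\ldots,p_m$ is a family of measurable
functions $\sigma_1,\ldots,\sigma_m\colon\mathbb{R}_+\to\{0,1,\ldots,n\}$. At
time $t$, processor $p_j$ is assigned to $\tau_i$ if $\sigma_j(t)=i\ge1$, and to
no task if $\sigma_j(t)=0$.
\end{definition}

The processors assigned to a task run its pending job, and stay idle if there
is none. We write $x_i(t)$ for the number of processors assigned to $\tau_i$ at
time $t$, and $v_i(t)\equals\gamma_{i,x_i(t)}$ for the speed they offer. A bar,
as in $\bar x_i$ and $\bar v_i$, denotes the average over a specified time
interval.

\begin{definition}[canonical schedule~\cite{CCG}]\label{def:can}
A schedule is \emph{canonical} if it has period $1$ and, for all
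$t,t'\in[0,1)$,
\[
\sigma_j(t')\le\sigma_j(t)\ \text{ when } t<t',
\qquad\text{and}\qquad
\sigma_j(t)\le\sigma_{j'}(t')\ \text{ when } j<j'.
\]
\end{definition}

\section{The feasibility problem}\label{sec:feas}

Both directions of the theorem come from the following estimate.

\begin{lemma}\label{lem}
In any schedule and over any bounded time interval of positive length,
$h_i(\bar v_i)\le\bar x_i$. Equality holds if $x_i(t)\in\{k_i,k_i+1\}$
throughout the interval.
\end{lemma}

\begin{proof}
The sequence $j-h_i(\gamma_{i,j})$, for $0\le j\le m$, vanishes at $j=k_i$ and
at $j=k_i+1$. From $j$ to $j+1$ it changes by $1-d_{i,j}/d_{i,k_i}$, which
by~\eqref{eq:gains} is at most $0$ for $j<k_i$ and at least $0$ for $j>k_i$. So
the sequence is nonnegative. Taking $j=x_i(t)$ gives $h_i(v_i(t))\le x_i(t)$,
with equality if $x_i(t)\in\{k_i,k_i+1\}$. Now average over $t$, using that
$h_i$ is affine.
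\end{proof}

\begin{theorem}\label{thm:nec}
If $\tau$ is feasible on $m$ processors, then $\sum_{i=1}^n\lambda_i\le m$.
\end{theorem}

\begin{proof}
Let each $\tau_i$ release a job needing $C_i$ units at the times
$0,T_i,2T_i,\ldots$, and take a schedule that meets all deadlines. Average over
$[0,P)$, where $P\equals\lcm\{T_1,\ldots,T_n\}$. Task $\tau_i$ completes $P/T_i$
jobs in this interval, so $\bar v_i\ge u_i$. Since $h_i$ is increasing,
Lemma~\ref{lem} gives
\[
\sum_{i=1}^n\lambda_i=\sum_{i=1}^n h_i(u_i)\le\sum_{i=1}^n h_i(\bar v_i)
\le\sum_{i=1}^n\bar x_i\le m .\qedhere
\]
\end{proof}

Conversely, suppose that $\sum_i\lambda_i\le m$. Cut $(0,m]$, from left to
right, into intervals $I_0,I_1,\ldots,I_n$, open on the left and closed on the
right, where $I_i$ has length $\lambda_i$ for $i\ge1$. The interval $I_0$ takes
up the spare length and may be empty. Writing $\fr t$ for the fractional part of
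$t$, we define a schedule by
\begin{equation}\label{eq:sched}
\sigma_j(t)=i\quad\Longleftrightarrow\quad j-\fr t\in I_i .
\end{equation}

\begin{theorem}\label{thm:suf}
If $\sum_{i=1}^n\lambda_i\le m$, then the schedule~\eqref{eq:sched} is canonical
and meets all deadlines, whatever the pattern of jobs.
\end{theorem}

\begin{proof}
The schedule has period $1$, and $\sigma_j(t)$ is a nondecreasing function of
the point $j-\fr t$. For $t,t'\in[0,1)$ we have $j-t'<j-t$ when $t<t'$, and
$j-t<j'-t'$ when $j<j'$. So the schedule is canonical.

Fix a task $\tau_i$. By~\eqref{eq:sched}, $x_i(t)$ is the number of points of
the grid $\mathbb{Z}-t$ in $I_i$. A half-open interval of integer length $r$
contains exactly $r$ such points, and by~\eqref{eq:range} the length of $I_i$
lies between $k_i$ and $k_i+1$. Hence $x_i(t)\in\{k_i,k_i+1\}$ for all $t$.

During any time interval $[a,a+1)$, the points $j-\fr t$, $1\le j\le m$, move at
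unit speed and together sweep $(0,m]$ exactly once. The total time they spend in
$I_i$ is therefore its length $\lambda_i$. Since $T_i$ is an integer,
$\bar x_i=\lambda_i$ over every window $[a,a+T_i)$.

The equality case of Lemma~\ref{lem} now gives
$h_i(\bar v_i)=\lambda_i=h_i(u_i)$, that is, $\bar v_i=u_i$. Each job of
$\tau_i$ is thus offered $u_iT_i=C_i$ units of work in its window.
\end{proof}

The schedule~\eqref{eq:sched} is the one built by Algorithm~1 of~\cite{CCG}. The
state $(j,t_0)$ of that algorithm corresponds to the point $j-t_0$, which
crosses $I_i$ from right to left while $\tau_i$ is being placed.

For instance, take the example of~\cite{CCG}, with $m=3$,
$\tau_1=(6,4,(1,1.5,2))$ and $\tau_2=(3,4,(1,1.2,1.3))$. Here $\lambda_1=2$ and
$\lambda_2=\frac34$, so $I_0=(0,\frac14]$, $I_1=(\frac14,\frac94]$ and
$I_2=(\frac94,3]$. Locating the points $1-t$, $2-t$ and $3-t$, we find that
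$(\sigma_1,\sigma_2,\sigma_3)$ equals $(1,1,2)$ on $[0,\frac34)$ and $(0,1,1)$
on $[\frac34,1)$.

Together, Theorems~\ref{thm:nec} and~\ref{thm:suf} give the result
of~\cite{CCG}.

\begin{corollary}\label{cor:main}
A sporadic task system with implicit deadlines, integer periods and speeds
satisfying~\eqref{eq:gains}, in particular one with work-limited parallelism,
is feasible on $m$ identical processors if and only if
\[
\sum_{i=1}^{n}\left(k_i+
\frac{u_i-\gamma_{i,k_i}}{\gamma_{i,k_i+1}-\gamma_{i,k_i}}\right)\le m .
\]
In that case the canonical schedule~\eqref{eq:sched}, which is fixed off-line,
meets all deadlines.
\end{corollary}

For the running time we assume that the input is stored in arrays, and we count
each arithmetic operation, comparison or array access as one step.

\begin{corollary}\label{cor:time}
In $\bigOh(n+m)$ steps one can either write down the
schedule~\eqref{eq:sched} on $[0,1)$ or conclude that $\tau$ is infeasible. For
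fixed $m$ this is $\bigOh(n)$.
\end{corollary}

\begin{proof}
Put $s_n=m$. For $i=n,\ldots,1$, find $k_i$ by scanning $\Gamma_i$ from the
left, and put $s_{i-1}=s_i-\lambda_i$. If $s_{i-1}<0$, stop: the system is
infeasible by Theorem~\ref{thm:nec}. Task $\tau_i$ costs $\bigOh(1+k_i)$ steps.
The last task examined has $k_i<m$, and the earlier ones have
$\sum k_i\le\sum\lambda_i\le m$. So the total cost is $\bigOh(n+m)$.

If we never stop, then $I_0=(0,s_0]$ and $I_i=(s_{i-1},s_i]$ for $i\ge1$.
Merging the sorted lists $s_0,\ldots,s_n$ and $0,\ldots,m$ cuts $(0,m]$ into at
most $n+m$ pieces. A piece $(b,c]\subseteq I_i\cap(j-1,j]$ says that
$\sigma_j=i$ on $[j-c,j-b)$.
\end{proof}

\section{Scheduling problem reduction}\label{sec:red}

To reduce migrations, it is observed in~\cite{CCG} that $k_i$ processors can be
dedicated to $\tau_i$, which leaves a problem without job parallelism on the
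other processors. The same proof covers this variant.

Let $\tau$ be feasible, and put $\ell_i\equals\lambda_i-k_i$ and
$m'\equals m-\sum_i k_i$. By Theorem~\ref{thm:nec} and~\eqref{eq:range}, we have
$\sum_i\ell_i\le m'$ and $0<\ell_i\le1$. Dedicate $k_i$ processors to each
$\tau_i$, and schedule the remaining $m'$ by~\eqref{eq:sched}, with intervals of
lengths $\ell_i$ in $(0,m']$. As in the proof of Theorem~\ref{thm:suf}, task
$\tau_i$ holds at most one of these $m'$ processors at any time, and $\ell_i$ of
them on average over each window. So again $x_i(t)\in\{k_i,k_i+1\}$ and
$\bar x_i=\lambda_i$. Lemma~\ref{lem} gives $\bar v_i=u_i$, and all deadlines
are met.

\section{Discussions}\label{sec:disc}

\subsection{Comparison with the earlier proofs}

The necessity proof of~\cite{CCG} studies two modifications of a schedule. One
runs part of a task on more processors, and the other trades more processors in
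one interval for fewer in another. From these local comparisons it passes to the
best allocation overall. Lemma~\ref{lem} applies directly to an arbitrary
schedule, so all three steps disappear.

The route through malleable jobs extends the speeds to concave functions of a
real variable, shows that constant allocations are best for the relaxed problem,
converts them to integer allocations, and checks that the conversion loses no
work. One must then still obtain the ordering of Definition~\ref{def:can} and
allow for sporadic arrivals. For the feasibility problem the relaxation is
unnecessary. The speed $u_i$ to be reached is known in advance, so only one line
per task matters, and this line is already written in the condition to be
proved. Linearity of the average then takes the place of Jensen's inequality,
and the fact that no work is lost is the equality case of the same lemma.

Both routes describe the schedule by a procedure. With
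formula~\eqref{eq:sched}, each processor has at most one task by definition, the
ordering is immediate, and a task that wraps from one processor to the next is
not a special case.

\subsection{Role of the assumptions}

Integer periods provide the common multiple $P$ in Theorem~\ref{thm:nec}, and
make each window a whole number of time units in Theorem~\ref{thm:suf}.

The fact that the gains $d_{i,j}$ do not increase is used only for the
inequality in Lemma~\ref{lem}, and not for its equality case. The condition is
therefore sufficient for all speeds with
$0<\gamma_{i,1}<\cdots<\gamma_{i,m}$. In that generality it is not necessary.
For $m=2$, two copies of the task $(3,2,(1,3))$ have
$\lambda_1+\lambda_2=\frac52$, yet they meet all deadlines if each holds both
processors for its own half of every time unit.

\end{document}
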